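\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1.}}

\begin{document}
\title[Uniqueness of Equilibrium in the Order Flow Auction]{Uniqueness of Equilibrium in the Order Flow Auction with Any Number of Builders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the game of Ma, Tang and Yao in which block builders compete in an order flow auction and a block-building auction. Assuming that no builder values the auctioned order above its stand-alone maximal extractable value (MEV), they proved that a pure Nash equilibrium exists, and that it is unique when there are two builders. We prove that the game has exactly one \emph{correlated} equilibrium, for any number of builders, any positive stand-alone values, any nonnegative order values, and any compact intervals of positive bids. The payoffs need not be concave. The equilibrium is pure, is determined by one scalar equation, and attracts projected gradient ascent with small steps at a geometric rate. Under the assumption of Ma, Tang and Yao, it is also the only \emph{coarse} correlated equilibrium. An example with eight builders shows that this last statement can fail for large order values.
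\end{abstract}

\maketitle

\section{Introduction}

The party that assembles a block of a blockchain chooses its transactions and their order. The profit available from this choice is called maximal extractable value (MEV). Two markets determine who receives it.

\head{Proposer-Builder Separation (PBS)}
Under PBS, specialized builders assemble blocks and bid to have them proposed by a validator. Validators then need little expertise, but the building market may concentrate in the hands of its most skilled participants \cite{BGR,GPR}.

\head{Order Flow Auction (OFA)}
In an OFA, builders bid for the right to execute a user's order, and the proceeds go to the user. The order is worth something to its buyer only if that buyer also wins the block. The prizes in the two auctions are therefore complements.

\head{The Uniqueness Problem}
Ma, Tang and Yao \cite{MTY} model the two auctions as one game among $M$ builders. Builder $i$ has expected stand-alone MEV $f_i$ and expected value $v_i$ for the order. If $f_i\ge v_i>0$ for all $i$, each payoff is concave in the builder's own bid, and Rosen's theorem \cite{Rosen} gives a pure Nash equilibrium. Their main theorem states that this equilibrium is unique when $M=2$. The proof counts the roots of a quartic, and the cases $M=3,4$ are treated numerically. This leaves open whether uniqueness holds for more builders, whether it holds when order flow is the main source of value, and whether it survives when builders can randomize or coordinate their bids.

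\head{Main Contributions}
Throughout, $M\ge2$, $f_i>0$, $v_i\ge0$, and each builder bids in a compact interval of positive numbers.
\begin{enumerate}
\item The game has exactly one correlated equilibrium, whatever the ratios $v_i/f_i$ (Theorem~\ref{thm:CE}). In particular it has exactly one Nash equilibrium, pure or mixed. This equilibrium $h^*$ is pure, and is explicit up to the root of one scalar equation.
\item If $v_i\le f_i$ for all $i$, as assumed in \cite{MTY}, then $h^*$ is the only coarse correlated equilibrium (Theorem~\ref{thm:CCE}). Some bound on $v_i/f_i$ is needed: eight identical builders with $v_i=450f_i$ can sustain a bid rotation that more than triples their revenue (Proposition~\ref{prop:rotation}). We do not determine the best bound.
\item Projected gradient ascent with small constant steps converges geometrically to $h^*$ from every starting point (Theorem~\ref{thm:grad}). If $v_i\le f_i$ for all $i$, the time-averaged squared distance to $h^*$ tends to zero under any no-regret play (Corollary~\ref{cor:regret}).
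\item Suppose that $v_i/f_i$ has a common value $k$ and that $h^*$ is interior. Then revenue grows more than proportionally with ability, for every $M$ and $k$. The two-builder finding of \cite{MTY} that bids grow less than proportionally extends to all such games with $M\ge3$ if and only if $k\le1/4$ (Proposition~\ref{prop:central}).
\end{enumerate}

\head{Related Literature}
The closest work is \cite{MTY}. Other models of builder centralization appear in \cite{BGR,CJO,GPR}. When all $v_i=0$, the game is a winner-pay lottery contest \cite{Yates}. Our treatment of \emph{pure} equilibria is a direct application of the share function method of Cornes and Hartley \cite{CH}; see also \cite{SO}. That method says nothing about random bids, which are the main subject here.

Uniqueness of correlated equilibrium is known for smooth games with a strictly concave potential (Neyman \cite{Neyman}) and under Rosen's diagonal strict concavity (Ui \cite{Ui}). Uniqueness of coarse correlated equilibrium is known for strictly socially concave games (Even-Dar, Mansour and Nadav \cite{EMN}; Hart and Mas-Colell \cite{HM}). These hypotheses fail in general for the builders' game; see Remark~\ref{rem:nonconcave}. Sandomirskiy and Wincelberg \cite{SW} characterize the finite games whose only coarse correlated equilibrium is a given pure profile, and apply their criterion to two-player contests.

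We borrow the outline of our arguments from these works. From \cite{Neyman,Ui} comes the use of small deviations toward the equilibrium, and from \cite{EMN,HM,SW} the use of a weighted sum of the gains from deviating to it. What is new are the two inequalities that make these arguments work here, Lemmas~\ref{lem:stable} and~\ref{lem:sumT}. The first is a form of variational stability \cite{MZ} with weights that depend on the bids. It leads to a Lyapunov function of the Volterra type used in population dynamics \cite{Goh}. A different adjustment process, continuous-time best response, is studied for aggregative games by Ghosh \cite{Ghosh}.

\head{Organization of the paper}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:game} contains the uniqueness theorems, and Section~\ref{sec:dyn} applies them to learning. Section~\ref{sec:num} gives a numerical illustration, and Section~\ref{sec:concl} concludes. One technical lemma is proved in Appendix~\ref{app}.

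\section{The Model}\label{sec:model}

This section describes the builders' game of \cite{MTY} and the equilibrium notions that we use. The following notation is used throughout.
\begin{itemize}
\item $[M]=\{1,\dots,M\}$, and $\|\cdot\|$ is the Euclidean norm.
\item For a bid profile $h=(h_1,\dots,h_M)$, the total bid is $H=\sum_j h_j$, the share of builder $i$ is $x_i=h_i/H$, and $h_{-i}$ lists the bids of the other builders.
\end{itemize}

\subsection{The Game among Builders}
Builder $i$ chooses a bid $h_i\in B_i$. It wins each auction with probability $x_i$, independently across the two auctions. It pays a fixed fraction of $h_i$ if it wins the order, and the remaining fraction if it wins the block. It collects $f_i$ if it wins the block, and a further $v_i$ if it wins both. Its expected revenue is
\begin{equation}\label{eq:payoff}
\pi_i(h)=\pi_i(h_i\mid h_{-i})=f_ix_i+v_ix_i^2-h_ix_i .
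\end{equation}
This is the payoff of \cite[Section 2.1]{MTY}, where $f_i,v_i$ are written $\bar f_i,\bar v_i$. The next assumption is in force throughout the paper.

\begin{assumption}\label{ass}
$M\ge2$, and for each $i\in[M]$ we have $f_i>0$, $v_i\ge0$ and $B_i=[\ell_i,u_i]$ with $0<\ell_i<u_i<\infty$.
\end{assumption}

Let $B=\prod_iB_i$, and let $\Pi_i$ be the projection of $\mathbb R$ onto $B_i$. The marginal revenue of builder $i$ is
\begin{equation}\label{eq:g}
g_i(h):=\frac{\partial\pi_i}{\partial h_i}
=\frac{(f_i+2v_ix_i)(1-x_i)-h_i(2-x_i)}{H}
=\frac{x_i(2-x_i)}{H}\bigl(\phi_i(x_i)-H\bigr),
\end{equation}
where
\[
\phi_i(x)=\Bigl(\frac{f_i}{x}+2v_i\Bigr)\frac{1-x}{2-x},\qquad 0<x<1 .
\]

\begin{remark}\label{rem:nonconcave}
Let $y=H-h_i$. As $h_i\to0$, $\partial^2\pi_i/\partial h_i^2$ tends to $2(v_i-f_i-y)/y^2$. So $\pi_i$ need not be concave in $h_i$ once $v_i>f_i$. Also $\pi_i=f_ix_i+(v_i-H)x_i^2$. Hence on a slice where $H$ is constant and smaller than $\min_iv_i$, every positively weighted sum of the payoffs is strictly convex. Social concavity requires some such sum to be concave, so it can fail even when $v_i\le f_i$ for all $i$.
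\end{remark}

\subsection{Equilibrium Notions}
Correlated and coarse correlated equilibria are due to Aumann \cite{Aumann} and to Moulin and Vial \cite{MV}.

\begin{definition}
Let $\varepsilon\ge0$. A probability measure $\nu$ on $B$ is an $\varepsilon$-correlated equilibrium if
\begin{equation}\label{eq:CE}
\E_\nu\bigl[\pi_i(\varphi(h_i)\mid h_{-i})-\pi_i(h)\bigr]\le\varepsilon
\end{equation}
for every $i\in[M]$ and every Borel map $\varphi:B_i\to B_i$. It is an $\varepsilon$-coarse correlated equilibrium if \eqref{eq:CE} holds for every $i$ and every constant map $\varphi$. We omit $\varepsilon$ when it is zero.
\end{definition}

Every Nash equilibrium, pure or mixed, is a correlated equilibrium, and every correlated equilibrium is a coarse correlated equilibrium.

\section{Analysis of the Equilibrium}\label{sec:game}

We construct the equilibrium in Section~\ref{sec:pure}. Sections~\ref{sec:CE} and~\ref{sec:CCE} prove the two uniqueness theorems, and Section~\ref{sec:central} compares builders of different abilities.

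\subsection{Pure Equilibrium among \texorpdfstring{$M$}{M} Builders}\label{sec:pure}
The function $\phi_i$ is a product of two positive, strictly decreasing functions, and it maps $(0,1)$ onto $(0,\infty)$. Let $\sigma_i$ be its inverse, which is continuous and strictly decreasing. Solving a quadratic equation gives
\begin{equation}\label{eq:sigma}
\sigma_i(H)=\frac{2f_i}{f_i+2(H-v_i)+\sqrt{4(H-v_i)^2+f_i(f_i+4v_i)}} .
\end{equation}

\begin{proposition}\label{prop:pure}
The equation
\begin{equation}\label{eq:H}
\sum_{i=1}^M\Pi_i\bigl(H\sigma_i(H)\bigr)=H
\end{equation}
has exactly one solution $H^*>0$. The game has exactly one pure Nash equilibrium, namely $h_i^*=\Pi_i(H^*\sigma_i(H^*))$ for $i\in[M]$.
\end{proposition}

\begin{proof}
For fixed $h_{-i}$, the factor $\phi_i(x_i)-H$ in \eqref{eq:g} is strictly decreasing in $h_i$. So $g_i$ changes sign at most once, from positive to negative. Thus $h\in B$ is a Nash equilibrium if and only if
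\begin{equation}\label{eq:KKT}
g_i(h)(r-h_i)\le0\qquad\text{for all } i\in[M] \text{ and } r\in B_i .
\end{equation}
Since $g_i(h)$ has the sign of $H\sigma_i(H)-h_i$, condition \eqref{eq:KKT} says that $h_i=\Pi_i(H\sigma_i(H))$ for all $i$. Pure equilibria therefore correspond one-to-one to solutions of \eqref{eq:H}.

Now $\Pi_i(H\sigma_i(H))/H$ is the median of $\ell_i/H$, $\sigma_i(H)$ and $u_i/H$. It is continuous and strictly decreasing in $H$, with limits $\infty$ at $0$ and $0$ at $\infty$. The sum of these functions takes the value $1$ exactly once.
\end{proof}

We make two reductions. First, multiplying all values and bids by one constant multiplies the payoffs by that constant. In Sections~\ref{sec:CE}, \ref{sec:CCE} and~\ref{sec:dyn} we use this to take $H^*=1$ in the lemmas and in the proofs of the theorems. We then write
\[
a_i=h_i^*\in(0,1),\qquad b_i=1-a_i,\qquad F_i=\frac{a_i(2-a_i)}{b_i},
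\]
so that $\sum_ia_i=1$.

Second, we compare the game with one in which the first-order conditions hold exactly at $h^*$. Let $\rho_i=1/\phi_i(a_i)$. Let $\tilde\pi_i$ and $\tilde g_i$ be given by \eqref{eq:payoff} and \eqref{eq:g} with the values $\tilde f_i=\rho_if_i$ and $\tilde v_i=\rho_iv_i$. Then
\begin{equation}\label{eq:calib}
\tilde f_i+2\tilde v_ia_i=F_i,\qquad \tilde g_i(h^*)=0 .
\end{equation}
Let $\Delta_i(h)=\pi_i(a_i\mid h_{-i})-\pi_i(h)$ be the gain from switching to the equilibrium bid, and define $\tilde\Delta_i$ from $\tilde\pi_i$ in the same way.

\begin{lemma}\label{lem:compare}
Let $H^*=1$. If $\rho_i>1$, then $a_i=\ell_i$ and $g_i\le\tilde g_i$. If $\rho_i<1$, then $a_i=u_i$ and $g_i\ge\tilde g_i$. In all cases, for $h\in B$,
\[
(h_i-a_i)g_i(h)\le(h_i-a_i)\tilde g_i(h),\qquad \Delta_i(h)\ge\tilde\Delta_i(h).
\]
\end{lemma}

\begin{proof}
If $\rho_i>1$, then $g_i(h^*)<0$ by \eqref{eq:g}, so $a_i=\ell_i\le h_i$ by \eqref{eq:KKT}. Moreover $\tilde\pi_i-\pi_i=(\rho_i-1)(f_ix_i+v_ix_i^2)$ is increasing in $h_i$. This gives all the inequalities. The case $\rho_i<1$ is symmetric, and the case $\rho_i=1$ is trivial.
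\end{proof}

\subsection{Correlated Equilibrium}\label{sec:CE}
Our first main result needs no relation between $f_i$ and $v_i$.

\begin{theorem}\label{thm:CE}
Under Assumption~\ref{ass}, the point mass at $h^*$ is the only correlated equilibrium. Moreover, there is a constant $K$, depending only on the game, such that every $\varepsilon$-correlated equilibrium $\nu$ satisfies $\E_\nu\|h-h^*\|^2\le K\varepsilon$.
\end{theorem}

The proof rests on the next lemma. It says that, in a suitably weighted sum, marginal revenues point toward $h^*$ at every profile.

\begin{lemma}\label{lem:stable}
Let $C_i=1+b_i+\tilde f_i/a_i+2\tilde v_ia_i$. For every $h\in(0,\infty)^M$,
\begin{equation}\label{eq:stable}
\sum_{i=1}^M\frac{h_i-a_i}{C_ih_i}\,\tilde g_i(h)\le-\frac1{4H}\sum_{i=1}^M\frac{\min\{h_i,a_i\}}{C_ih_i}\,(h_i-a_i)^2 .
\end{equation}
In particular, there is $c>0$ such that the left side is at most $-c\|h-h^*\|^2$ on $B$.
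\end{lemma}

\begin{proof}
Fix $i$, and drop the index and the tildes. Put $e=x-a$ and $s=h-x$, so that $h-a=e+s$. By \eqref{eq:calib},
\begin{equation}\label{eq:rel}
Fb=a(1+b),\qquad \frac fa+2v=1+b+F=1+\frac1b\ge2 .
\end{equation}
By \eqref{eq:g} and the first relation in \eqref{eq:rel},
\begin{align*}
Hg&=(F+2ve)(b-e)-h(1+b-e)\\
&=-(1+b)(e+s)+(2vb-F)e-2ve^2+he .
\end{align*}
Multiply the term $-2ve^2$ by $h-a$, and the other terms by the equal quantity $e+s$. The second relation in \eqref{eq:rel} then gives
\begin{equation}\label{eq:identity}
(h-a)Hg=-Ces-W,\qquad W:=(1+b)s^2+\Bigl(\frac fa+2vh\Bigr)e^2-he(e+s).
\end{equation}

We claim that $W\ge\frac14\min\{h,a\}(e+s)^2$. Note that $f/a+2vh\ge2\min\{1,h\}$ by \eqref{eq:rel}. If $h\le1$, then
\[
W\ge hs^2+2he^2-he(e+s)=h(s^2-es+e^2)\ge\frac h4(e+s)^2 .
\]
If $h>1$, then $0<h-1<s$ and $e<b$, because $x<1$. Hence $he\le e+bs$. Since $e+s=h-a>0$,
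\[
W\ge(1+b)s^2+2e^2-(e+bs)(e+s)=\frac a4(s+e)^2+\frac{3+b}{4}(s-e)^2 .
\]
This proves the claim.

Finally, restore the index and divide \eqref{eq:identity} by $C_ih_iH$. The ratio $s_i/h_i=1-1/H$ is the same for all builders, and $\sum_ie_i=0$. So the terms containing $e_is_i$ cancel in the sum over $i$, and \eqref{eq:stable} follows. The last assertion holds because $B$ is a compact subset of $(0,\infty)^M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CE}]
Let $\ell=\min_i\ell_i$, let $L>0$ bound all $|\partial^2\pi_i/\partial h_i^2|$ on $B$, and put $\tau=\min\{\ell,c\ell^2/L\}$. Consider the deviations
\[
\varphi_i(r)=r-\tau\,\frac{r-a_i}{r},\qquad r\in B_i .
\]
Since $\tau\le r$, the point $\varphi_i(r)$ lies between $r$ and $a_i$, and hence in $B_i$. By Taylor's theorem,
\[
\pi_i(\varphi_i(h_i)\mid h_{-i})-\pi_i(h)\ge-\tau\,\frac{h_i-a_i}{h_i}\,g_i(h)-\frac{L\tau^2}{2\ell^2}(h_i-a_i)^2 .
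\]
Divide by $C_i\ge1$ and sum. Lemmas~\ref{lem:compare} and~\ref{lem:stable} give, for every $h\in B$,
\[
\sum_i\frac{\pi_i(\varphi_i(h_i)\mid h_{-i})-\pi_i(h)}{C_i}
\ge\Bigl(c\tau-\frac{L\tau^2}{2\ell^2}\Bigr)\|h-h^*\|^2\ge\frac{c\tau}2\|h-h^*\|^2 .
\]
Under an $\varepsilon$-correlated equilibrium, the left side has mean at most $M\varepsilon$. This proves the bound with $K=2M/(c\tau)$. Taking $\varepsilon=0$ gives uniqueness, and existence follows from Proposition~\ref{prop:pure}.
\end{proof}

\subsection{Coarse Correlated Equilibrium}\label{sec:CCE}
In a coarse correlated equilibrium, a builder must decide whether to follow a coordinator before it sees its recommended bid. The deviations $\varphi_i$ above are then unavailable. Uniqueness still holds under the hypothesis of \cite{MTY}.

\begin{theorem}\label{thm:CCE}
Suppose, in addition to Assumption~\ref{ass}, that $v_i\le f_i$ for all $i\in[M]$. Then the point mass at $h^*$ is the only coarse correlated equilibrium. Moreover, there is a constant $K$, depending only on the game, such that every $\varepsilon$-coarse correlated equilibrium $\nu$ satisfies $\E_\nu\|h-h^*\|^2\le K\varepsilon$.
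\end{theorem}

We show that $\sum_i\Delta_i(h)/F_i$ is positive for $h\ne h^*$. Fix $h\in B$. If builder $i$ alone switches to $a_i$, the total bid becomes $z_i=a_i+H-h_i$, and its share becomes $w_i=a_i/z_i$. Put
\[
e_i=x_i-a_i,\qquad d_i=w_i-a_i=\frac{a_i(1-z_i)}{z_i},\qquad \kappa_i=\frac{\tilde v_i}{F_i}.
\]
By \eqref{eq:calib}, the hypothesis $v_i\le f_i$ gives
\begin{equation}\label{eq:kappa}
0\le\kappa_i\le\frac1{1+2a_i}.
\end{equation}

\begin{lemma}\label{lem:gain}
We have $\tilde\Delta_i(h)/F_i=(H-1)e_i+T_i$, where
\begin{equation}\label{eq:T}
T_i=\frac{z_id_i^2+b_iHe_i^2}{a_i(2-a_i)}+\kappa_i(d_i^2-e_i^2).
\end{equation}
\end{lemma}

\begin{proof}
Drop the index and the tildes. We have $fx+vx^2=Fx-va^2+ve^2$ and $hx=He^2+2ah-a^2H$. The same formulas hold with $(a,z,w,d)$ in place of $(h,H,x,e)$. Subtracting, and using $H-z=h-a$ and $2a-a^2=Fb$, we get
\[
\Delta=F(d-e)+v(d^2-e^2)+He^2-zd^2+Fb(h-a).
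\]
In the first term substitute $d=zd^2/a+a(1-z)$. Since $F/a-1=1/b$ and $a(1-z)+b(h-a)=He$, this yields
\[
\Delta=F(H-1)e+\frac{zd^2}b+He^2+v(d^2-e^2).
\]
It remains to divide by $F=a(2-a)/b$.
\end{proof}

The terms $(H-1)e_i$ sum to zero, but an individual $T_i$ can be negative. The next lemma lets us offset the negative terms against the positive ones. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:T}
Assume \eqref{eq:kappa}.
\begin{enumerate}
\item If $e_i\le0$, then $T_i\ge\Bigl(\dfrac1{60}-\dfrac1{2(2-a_i)}\Bigr)e_i^2$.
\item If $e_i>0$ and $H\le1$, then $T_i\ge\dfrac{e_i^2}{2(x_i+a_i)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sumT}
If \eqref{eq:kappa} holds for all $i$, then $\sum_iT_i\ge\frac1{120}\sum_ie_i^2$.
\end{lemma}

\begin{proof}
\emph{Case $H\le1$.} Let $G=\{j:e_j>0\}$. If $G$ is empty, then all $e_i=0$ and all $T_i\ge0$. Otherwise put
\[
A=\sum_{j\in G}a_j,\qquad D=\sum_{j\in G}e_j=\sum_{i\notin G}|e_i| .
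\]
Since $\sum_{j\in G}(x_j+a_j)\le1+A$, Lemma~\ref{lem:T}(2) and the Cauchy--Schwarz inequality give
\[
\sum_{j\in G}T_j\ge\frac{D^2}{2(1+A)} .
\]
For $i\notin G$ we have $2-a_i\ge1+A$. Also $\sum_{i\notin G}e_i^2\le D^2$ and $\frac1{60}<\frac1{2(1+A)}$. So Lemma~\ref{lem:T}(1) gives
\[
\sum_{i\notin G}T_i\ge\Bigl(\frac1{60}-\frac1{2(1+A)}\Bigr)D^2 .
\]
Hence $\sum_iT_i\ge D^2/60$. This suffices, because $\sum_ie_i^2\le2D^2$.

\emph{Case $H>1$.} By \eqref{eq:kappa} and \eqref{eq:T}, $T_i\ge\chi(a_i)e_i^2$, where
\[
\chi(a)=\frac{1-a}{a(2-a)}-\frac1{1+2a}=\frac{1-a-a^2}{a(2-a)(1+2a)} .
\]
For $a\le\frac12$ we have $1-a-a^2\ge\frac14$ and $(2-a)(1+2a)\le3$, so $\chi(a)\ge1/(12a)$. For $a>\frac12$ and $b=1-a$ we have $\chi(a)\ge b-\frac12$. Thus $(1-a)\chi(a)\ge-\frac1{16}$ for every $a\in(0,1)$.

Label the builders so that $a_1$ is largest. Then $a_j\le\frac12$ for $j\ge2$. Put $Q=\sum_{j\ge2}e_j^2/a_j$. By Cauchy--Schwarz, $e_1^2=(\sum_{j\ge2}e_j)^2\le b_1Q$. Therefore
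\[
\sum_iT_i\ge-\frac Q{16}+\frac Q{12}=\frac Q{48}.
\]
This suffices, because $\sum_ie_i^2\le2Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CCE}]
Since $a_i(2-a_i)\le1$ and $0\le\kappa_i\le1$, we have $z_id_i^2\le T_i+e_i^2$. By Lemma~\ref{lem:sumT},
\[
121\sum_iT_i\ge\sum_iz_id_i^2=\sum_i\frac{a_i^2}{z_i}(z_i-1)^2 .
\]
Now $z_i\le\sum_ju_j$ and $z_i-1=(H-1)-(h_i-a_i)$, so
\[
\sum_i(z_i-1)^2=(M-2)(H-1)^2+\|h-h^*\|^2\ge\|h-h^*\|^2 .
\]
Put $c'=\min_ia_i^2/(121\sum_ju_j)$. Lemmas~\ref{lem:compare} and~\ref{lem:gain} give
\[
\sum_i\frac{\Delta_i(h)}{F_i}\ge\sum_iT_i\ge c'\|h-h^*\|^2\qquad\text{for all }h\in B .
\]
Under an $\varepsilon$-coarse correlated equilibrium, the left side has mean at most $\varepsilon\sum_i1/F_i$. This proves the bound, and $\varepsilon=0$ gives uniqueness.
\end{proof}

Unlike Theorem~\ref{thm:CE}, this theorem does not extend to all order values.

\begin{proposition}\label{prop:rotation}
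Let $M=8$, and let $f_i=f=\frac1{100}$, $v_i=v=\frac92$ and $B_i=[\ell,f+v]$ for all $i$. Choose four builders uniformly at random, let them bid $1$, and let the others bid $\ell$. For all sufficiently small $\ell>0$, this distribution is a coarse correlated equilibrium, and it gives each builder more than three times its Nash revenue.
\end{proposition}

\begin{proof}
The opponents of a given builder bid $3+4\ell$ or $4+3\ell$ in total, each with probability $\frac12$. As $\ell\to0$, twice the revenue from following the scheme tends to $f/4+v/16-1/4=0.03375$. Twice the revenue from a fixed bid $r$ tends, uniformly in $r\in[0,f+v]$, to $fp(r)+q(r)$, where
\[
p(r)=\frac r{r+3}+\frac r{r+4},\qquad
q(r)=\frac{r^2(\frac32-r)}{(r+3)^2}+\frac{r^2(\frac12-r)}{(r+4)^2}.
\]
So the equilibrium property follows once we show that $fp+q<0.033$.

For $r\le\frac12$ we have $p\le\frac13$ and $q\le\frac{1/4}9+\frac{1/54}{16}<0.029$. For $r\ge\frac12$ we have $(r+3)^2/(r+4)^2\ge\frac35$, and so
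\[
q(r)\le\frac{r^2(9-8r)}{5(r+3)^2}.
\]
The numerator is at most $\frac{27}{16}$. On $[\frac12,\frac98]$ this gives $q\le\frac{27}{980}<0.028$, while $p\le\frac12$. For $r\ge\frac98$ it gives $q\le0$, while $p\le2$. In each range $fp+q<0.033$.

For small $\ell$, the Nash equilibrium has $x_i=\frac18$ and $H^*=\phi_i(\frac18)$, and each builder earns $(f+v/64)/15<0.0054$. The revenue under the scheme tends to $0.016875>3\times0.0054$.
\end{proof}

\subsection{Centralization among \texorpdfstring{$M$}{M} Builders}\label{sec:central}
For two builders with a common ratio $v_i/f_i\le1$, the stronger one bids less in proportion to its ability \cite[Section 3.2]{MTY}. A numerical exception with three builders is reported in \cite[Section 5.1]{MTY}. The next result identifies the ratios for which exceptions exist, and shows that the advantage in revenue has none.

\begin{proposition}\label{prop:central}
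Suppose that $v_i=kf_i$ for all $i$, where $k\ge0$, and that $h^*$ lies in the interior of $B$. Let $f_i>f_j$.
\begin{enumerate}
\item We have $h_i^*>h_j^*$ and $\pi_i(h^*)/\pi_j(h^*)>f_i/f_j$.
\item If $k\le\frac14$, then $h_i^*/h_j^*<f_i/f_j$.
\end{enumerate}
For every $k>\frac14$ and $M\ge3$, there is such a game with $h_1^*/h_2^*>f_1/f_2>1$.
\end{proposition}

\begin{proof}
Let $x_i$ denote the equilibrium shares. The first-order condition $\phi_i(x_i)=H^*$ shows that $x_i$ is larger for larger $f_i$. Together with \eqref{eq:payoff}, it also gives
\begin{equation}\label{eq:ratios}
\frac{h_i^*}{f_i}=m(x_i):=\frac{(1+2kx_i)(1-x_i)}{2-x_i},\qquad
\frac{\pi_i(h^*)}{f_i}=\frac{x_i(1+kx_i^2)}{2-x_i}.
\end{equation}
The second expression is positive and strictly increasing in $x_i$, which proves (1). Next,
\[
\frac{m'(x)}{m(x)}=\frac{2k}{1+2kx}-\frac1{(1-x)(2-x)}
\]
is strictly decreasing on $[0,1)$ and equals $2k-\frac12$ at $x=0$. If $k\le\frac14$, then $m$ is strictly decreasing, which proves (2).

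If $k>\frac14$, then $m$ is strictly increasing on some interval $(0,\delta)$. Since $M\ge3$, we can choose positive shares with sum $1$ and $x_2<x_1<\delta$. Set $f_i=x_i/m(x_i)$, $v_i=kf_i$ and $B_i=[\ell,f_i+v_i]$ with $0<\ell<\min_ix_i$. The profile $h_i=x_i$ is interior because $m<1+k$, and it satisfies the first-order conditions. So it equals $h^*$. Finally, $f_1>f_2$ because $x/m(x)$ is strictly increasing, and $m(x_1)>m(x_2)$ gives $h_1^*/h_2^*>f_1/f_2$.
\end{proof}

\section{Evolution of Builders' Bids}\label{sec:dyn}

This section treats repeated play, with bid profiles $h^1,h^2,\ldots$ in $B$. The \emph{swap regret} of builder $i$ after $n$ rounds is
\[
\sup_{\varphi:B_i\to B_i}\ \sum_{t=1}^n\bigl[\pi_i(\varphi(h_i^t)\mid h_{-i}^t)-\pi_i(h^t)\bigr].
\]
Its \emph{external regret} is the same supremum over constant maps.

\begin{corollary}\label{cor:regret}
There is a constant $K$, depending only on the game, with the following property. If every builder has swap regret at most $R\ge0$ after $n$ rounds, then $\sum_{t=1}^n\|h^t-h^*\|^2\le KR$. If $v_i\le f_i$ for all $i$, the same holds with external regret in place of swap regret.
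\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:CE} or Theorem~\ref{thm:CCE} to the empirical distribution of $h^1,\dots,h^n$, with $\varepsilon=R/n$.
\end{proof}

When builders follow their marginal revenues, the bids themselves converge, with no restriction on $v_i/f_i$.

\begin{theorem}\label{thm:grad}
Fix speeds $\alpha_1,\dots,\alpha_M>0$. There are constants $\eta_0,\gamma,K>0$, depending only on the game and the speeds, such that for every $0<\eta\le\eta_0$ and every $h^0\in B$, the iteration
\[
h_i^{t+1}=\Pi_i\bigl(h_i^t+\eta\alpha_i\,g_i(h^t)\bigr),\qquad i\in[M],
\]
satisfies $\|h^t-h^*\|^2\le K\exp(-\gamma\eta t)\,\|h^0-h^*\|^2$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Define
\[
V(h)=\sum_i\frac1{\alpha_iC_i}\Bigl(h_i-a_i-a_i\log\frac{h_i}{a_i}\Bigr).
\]
Both $V$ and its gradient vanish at $h^*$. On the box $B'=\prod_i[\ell_i/2,2u_i]$, its Hessian lies between two positive multiples of the identity. So on $B'$, $V$ lies between two positive multiples of $\|h-h^*\|^2$.

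Let $h\in B$, let $h^+$ be the next iterate, and put $\tilde h_i=h_i+\eta\alpha_i\tilde g_i(h)$. If $\eta$ is small, then $\tilde h\in B'$ for all $h\in B$. By the first two statements of Lemma~\ref{lem:compare}, $h_i^+$ lies between $a_i$ and $\Pi_i(\tilde h_i)$, and hence between $a_i$ and $\tilde h_i$. Therefore $V(h^+)\le V(\tilde h)$.

Each $\tilde g_i$ is Lipschitz on $B$ and vanishes at $h^*$. So $\|\tilde h-h\|$ is at most a constant times $\eta\|h-h^*\|$. By Taylor's theorem and Lemma~\ref{lem:stable}, there is a constant $K'$ such that
\begin{align*}
V(\tilde h)&\le V(h)+\eta\sum_i\frac{h_i-a_i}{C_ih_i}\,\tilde g_i(h)+K'\eta^2\|h-h^*\|^2\\
&\le V(h)-(c\eta-K'\eta^2)\|h-h^*\|^2 .
\end{align*}
For small $\eta$ this gives $V(h^+)\le(1-\gamma\eta)V(h)$, with $\gamma>0$ independent of $\eta$ and $h$. Iterating proves the theorem.
\end{proof}

\section{Numerical Illustration}\label{sec:num}

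We apply Proposition~\ref{prop:pure} to the exceptional instance of \cite[Section 5.1]{MTY}, in which $f=(300,120,60)$, $v_i=f_i/2$, and no bid constraint binds. Equation \eqref{eq:H} has the root $H^*\approx234.44$. Formulas \eqref{eq:sigma} and \eqref{eq:ratios} then give Table~\ref{tab}, whose bids and revenues agree with those computed in \cite{MTY}.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$i$ & $f_i$ & $\sigma_i(H^*)$ & $h_i^*$ & $\pi_i(h^*)$ & $h_i^*/f_i$ & $\pi_i(h^*)/f_i$\\
\hline
1 & 300 & 0.5910 & 138.55 & 147.81 & 0.462 & 0.493\\
2 & 120 & 0.2743 & 64.31 & 19.79 & 0.536 & 0.165\\
3 & 60 & 0.1347 & 31.58 & 4.37 & 0.526 & 0.073\\
\hline
\end{tabular}
\medskip
\caption{The equilibrium for three builders with $k=1/2$.}\label{tab}
\end{table}

Builder $2$ bids more per unit of ability than builder $3$, which is possible because $k>\frac14$. Revenue per unit of ability still increases with ability. By Theorem~\ref{thm:CCE}, this profile is the only coarse correlated equilibrium of the instance.

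\section{Conclusions}\label{sec:concl}

Under Assumption~\ref{ass}, the builders' game has a single correlated equilibrium, for any number of builders and without concavity. If $v_i\le f_i$ for all $i$, it also has a single coarse correlated equilibrium. Let $k^*$ be the supremum of all $k$ such that the coarse correlated equilibrium is unique in every game with $\max_iv_i/f_i\le k$. Theorem~\ref{thm:CCE} and Proposition~\ref{prop:rotation} give $1\le k^*\le450$. We have not optimized either bound, and the value of $k^*$ remains open.

\appendix

\section{Proof of Lemma~\ref{lem:T}}\label{app}

We drop the index $i$. Recall that
\[
b=1-a,\qquad z=a+H(1-x),\qquad w=\frac az,\qquad e=x-a,\qquad d=w-a=w(1-z).
\]

\begin{proof}[Proof of part (1)]
Since $5a^2-6a+2>0$ for all $a$, \eqref{eq:kappa} gives
\[
a(2-a)\kappa\le\frac{a(2-a)}{1+2a}\le\frac25 .
\]
As $-a\le e\le0$, we have $zd^2=a^2(1-z)^2/z\ge e^2(1-z)^2/z$. Also $H\ge z-a=b-(1-z)$. Hence, by \eqref{eq:T},
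\[
a(2-a)T\ge\Bigl[\frac{(1-z)^2}z-b(1-z)+b^2\Bigr]e^2-\frac25e^2 .
\]
The bracket is at least $\frac34b^2$. Indeed, it is at least $b^2$ if $z\ge1$, and at least $(1-z-b/2)^2+\frac34b^2$ if $z<1$. Moreover
\[
\frac34b^2=\frac5{12}-\frac a2+\frac34\Bigl(b-\frac13\Bigr)^2\ge\frac5{12}-\frac a2 .
\]
So $a(2-a)T\ge(\frac1{60}-\frac a2)e^2$. Dividing by $a(2-a)\le1$ proves the claim.
\end{proof}

\begin{proof}[Proof of part (2)]
Since $H\le1$, we have $1-z=b-H(1-x)\ge e>0$. Thus $d\ge we>0$, and $\theta:=d/e$ satisfies $a<w\le\theta$. If $\theta\ge1$, then \eqref{eq:T} and $z/a=1/w$ give
\[
T\ge\frac{d^2}{2(a+d)}\ge\frac{e^2}{2(a+e)}\ge\frac{e^2}{2(x+a)} .
\]

Now let $\theta<1$, so that $x-w=(1-\theta)e>0$. From $H(1-x)=z(1-w)$ and $1-x<b$ we get
\[
bH=z\Bigl(b+\frac{b(x-w)}{1-x}\Bigr)\ge z\bigl(b+(1-\theta)e\bigr).
\]
Inserting this and \eqref{eq:kappa} into \eqref{eq:T} gives
\[
\frac{wT}{e^2}\ge\frac{\theta^2+b+(1-\theta)e}{2-a}-\frac{w(1-\theta^2)}{1+2a}.
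\]
Here $\theta^2+b=(2-a)-(1-\theta^2)$. Also $(1-\theta)e/(2-a)\ge(1-\theta^2)(w-a)/4$, because $e\ge d=w-a$ and $(2-a)(1+\theta)\le4$. Therefore
\begin{equation}\label{eq:Gamma}
\frac{wT}{e^2}\ge1-(1-\theta^2)\,\Gamma(a,w),\qquad
\Gamma(a,w):=\frac1{2-a}+\frac w{1+2a}-\frac{w-a}4 .
\end{equation}

On $[0,1]^2$ the function $\Gamma$ is increasing in $w$ and convex in $a$. Since $0<a<w\le\theta$, it follows that $\Gamma(a,w)\le\max\{\Gamma(0,\theta),\Gamma(\theta,\theta)\}$. Both values are at most $(5+7\theta)/9$. For $\Gamma(0,\theta)=\frac12+\frac34\theta$ this is clear. For the other value,
\[
\frac{5+7\theta}9-\Gamma(\theta,\theta)=\frac{(1-\theta)(1-6\theta+14\theta^2)}{9(2-\theta)(1+2\theta)}\ge0,
\]
as the quadratic factor has negative discriminant. So \eqref{eq:Gamma} yields
\[
\frac{9wT}{e^2}\ge4-7\theta+5\theta^2+7\theta^3\ge4-9\theta+12\theta^2\ge9\max\Bigl\{\frac14,\frac\theta2\Bigr\}.
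\]
The second inequality holds because $7\theta^2-7\theta+2$ has negative discriminant. The third holds because $12\theta^2-9\theta+\frac74$ and $12\theta^2-\frac{27}2\theta+4$ have negative discriminants. Finally,
\[
\frac w{2(x+a)}=\frac{a+\theta e}{4a+2e}\le\max\Bigl\{\frac14,\frac\theta2\Bigr\}.
\]
The last two displays give $T\ge e^2/(2(x+a))$.
\end{proof}

\end{document}
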